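\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amssymb}
\usepackage[centertags]{amsmath}
\title{\textbf{The order of flat control at the flexes of null-curves}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
Let a null-curve of $\mathbb{R}^{p,q}$, $p,q\geq 2$, pass with nonzero velocity through a flex of finite multiplicity $m$. We prove that the equation of null-curves is flat there and that the least order of flat control is $m+1$ or $m+2$. It is exactly $m+1$ when $p=q$ is even. If one flat output is required to depend on the position alone, it is exactly $m+2$ for all $p,q\geq2$. In $\mathbb{R}^{2,1}$ the least order lies between $2m+2$ and $4m+6$.
\end{abstract}

\textbf{0.} Consider an underdetermined system
\begin{equation}\label{ODE}
F(x,x')=0
\end{equation}
of $N-k$ ordinary differential equations for $N$ functions of $\tau$, with $\partial F/\partial x'$ of maximal rank. By a \textit{point} of the system we mean a formal power series solution $\gamma(\tau)$, that is, an admissible set of values of all derivatives of $x$ at $\tau=0$. The system is \textit{$r$-flat at $\gamma$} if there are mutually inverse substitutions
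\begin{equation}\label{gh}
x=g(y,y',\ldots,y^{(r)})\,,\qquad y=h(x,x',\ldots,x^{(j)})\,,
\end{equation}
where $y=(y_1,\ldots,y_k)$. Here $h$ is real-analytic near the jet of $\gamma$, and $g$ is real-analytic near the jet of the series $\bar y=h(\gamma,\ldots,\gamma^{(j)})$. Three identities are required near these jets: $g$ satisfies (\ref{ODE}) for arbitrary $y$; inserting $g$ into $h$ returns $y$; and inserting $h$ into $g$ returns $x$ by virtue of (\ref{ODE}) and its derivatives. The same pair $g,h$ then serves all nearby points, where nearness refers to finitely many Taylor coefficients. The components of $h$ are the \textit{flat outputs}. The least possible $r$ will be denoted by $r(\gamma)$ and called the \textit{order of flat control at $\gamma$}. If no pair (\ref{gh}) exists, we put $r(\gamma)=\infty$.

This notion originates with Hilbert \cite{H} and entered control theory through \cite{FLMR}. It is mostly studied at generic points. The remaining points were examined by Kaminski, L\'evine and Ollivier \cite{KLO1}, \cite{KLO2}. They call a singularity of given flat outputs \textit{apparent} if some other flat outputs are regular there, and \textit{intrinsic} otherwise, and they detect intrinsic singularities by the loss of controllability of the linearized system. In the language of gauge theory \cite{LSh}, \cite{LLS}, the equation $h=0$ is a gauge with unit Faddeev--Popov operator, and $r$ counts the derivatives of the parameters in a finite gauge transformation. Thus $r(\gamma)$ tells us near which backgrounds such a gauge exists and how many derivatives it costs.

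\vspace{3mm}\textbf{1.} The subject of this note is the equation of null-curves
\begin{equation}\label{null}
(x',x')=0\,,\qquad x'\neq 0\,,
\end{equation}
in the pseudo-Euclidean space $\mathbb{R}^{p,q}$, where $p,q\geq1$ and $N=p+q\geq3$. Here $k=N-1$. Latyshev, Lyakhovich and Sharapov \cite{LLS} proved that at generic points the order of flat control in $\mathbb{R}^{2,n}$ is two for $n\neq2$ and one for $n=2$. For $n>2$ their flat outputs include some of the coordinates $x_i$. Earlier formulas without quadratures, also valid for generic curves, are due to Serret and Darboux \cite{S}, \cite{D} in Minkowski signature and to the spinor approach of \cite{B}, \cite{HSh1}, \cite{HSh2}.

We ask how far the theorem of \cite{LLS} extends beyond generic points. Define the \textit{multiplicity} of a point $\gamma$ of Eq. (\ref{null}) by
$$
m=\mathrm{ord}_{\tau=0}\,(\gamma'\wedge\gamma'')\,.
$$
Thus $m=0$ at an ordinary point, $0<m<\infty$ at a flex, and $m=\infty$ for the Taylor series of an arbitrarily parametrized straight line. Our result is as follows.

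\vspace{2mm}\noindent
\textsc{Theorem.} \textit{Let $\gamma$ be a point of Eq. (\ref{null}) of multiplicity $m$. If $m=\infty$, the system is not flat at $\gamma$. For finite $m$ the following holds.}
\begin{enumerate}
\item[(i)] \textit{If $p,q\geq2$, then the system is flat at $\gamma$ and}
$$
m+1\leq r(\gamma)\leq m+2\,.
$$
\textit{Among the parametrizations in which at least one flat output is a function of $x$ alone, the least order is exactly $m+2$.}
\item[(ii)] \textit{If $p=q$ is even, then $r(\gamma)=m+1$. In no other signature is the system $1$-flat at any point.}
\item[(iii)] \textit{If $\min(p,q)=1$, then $r(\gamma)\geq 2m+2$. If, in addition, the vectors $\gamma'(0),\ldots,\gamma^{(l)}(0)$ span the whole space, then the system is flat at $\gamma$ and $r(\gamma)\leq 2l$. In $\mathbb{R}^{2,1}$ one can always take $l=2m+3$, so that}
$$
2m+2\leq r(\gamma)\leq 4m+6\,.
$$
\end{enumerate}

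In particular, in each of the spaces $\mathbb{R}^{2,n}$ the straight lines are the only intrinsic singularities of Eq. (\ref{null}). Flatness therefore extends to all other points, but the bound on the order does not: none of the parametrizations of \cite{LLS} is regular at a flex, and no fixed order suffices for all flexes. The failure of flatness for $m=\infty$ is an instance of the controllability test mentioned above. We do not know of earlier results on the order of flat control at flexes.

The parametrizations are constructed in Secs. 2--5, and the lower bounds are proved in Secs. 6--8.

\vspace{3mm}\textbf{2.} We first fix coordinates and treat the ordinary points. After a translation, $\gamma(0)=0$. Choose light-cone coordinates $x=(u,z,s)$, with $z\in\mathbb{R}^{p-1,q-1}$, such that $\gamma'(0)$ points along the positive $u$-axis and Eq. (\ref{null}) reads $u's'=\langle z',z'\rangle$. A dot will denote the operator $(1/u')\,d/d\tau$; an expression with $i$ dots involves at most $i$ derivatives in $\tau$. Put
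\begin{equation}\label{v}
w=\dot z\,,\qquad v=\dot x=(1,\,w,\,\langle w,w\rangle)\,.
\end{equation}
Along $\gamma$ we have $w(0)=0$. Since $x'\wedge x''=u'^2\,v\wedge v'$, each of $v'$, $w'$ and $\ddot z$ vanishes at $\tau=0$ to order exactly $m$. Every $m$ occurs: take $u=\tau$ and $z=\tau^{m+2}e$ with $e\neq0$.

Let $p,q\geq2$ and $m<\infty$. The null covectors of $\mathbb{R}^{p-1,q-1}$ span the dual space, so one of them, say $a$, is nonzero on the leading coefficient of $\ddot z$. Complete it to coordinates $z=(a,b,\zeta)$ in which $\langle z,z\rangle=ab+Q(\zeta)$, where $Q$ is a quadratic form on $\mathbb{R}^{N-4}$. The equation becomes
\begin{equation}\label{ab}
\dot s=\dot a\,\dot b+Q(\dot\zeta)\,,
\end{equation}
and along $\gamma$
\begin{equation}\label{ord}
\mathrm{ord}\,\ddot a=m\,,\qquad \mathrm{ord}\,\ddot b\geq m\,,\qquad \mathrm{ord}\,\ddot\zeta\geq m\,.
\end{equation}

In terms of $f=s-b\dot a$, Eq. (\ref{ab}) is equivalent to $\dot f=Q(\dot\zeta)-b\ddot a$. At a point where $\ddot a\neq0$ its general solution is therefore
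\begin{equation}\label{two}
b=\frac{Q(\dot\zeta)-\dot f}{\ddot a}\,,\qquad s=f+b\dot a\,,
\end{equation}
with $u,a,\zeta,f$ arbitrary. These $N-1$ functions are flat outputs, the order is two, and the output $u$ depends on $x$ alone. By (\ref{ord}), this covers all points with $m=0$.

\vspace{3mm}\textbf{3.} When $p=q$ is even, one derivative is enough at every point with $m=0$. We describe the curve by a moving maximal null plane, as in the spinor approach \cite{HSh2}, but restrict the plane to a family with only $N-1$ parameters. For $p=2$ this is the classical formula reproduced in \cite[Sec. 4]{LLS}.

Write $x=(A,B)\in\mathbb{R}^p\times\mathbb{R}^p$, so that the equation is $A'\cdot B'=0$, and arrange that $A'(0)=e_1$ and $B'(0)=0$. Differentiating the equation gives $e_1\cdot B''(0)=0$. Since $m=0$, one of the numbers $A_i''(0)$, $B_i''(0)$ with $i\geq2$ is nonzero. Exchanging $A_i$ and $B_i$ if necessary, we get $B''(0)\neq0$.

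As $p$ is even, there is an invertible skew-symmetric matrix $J$ with $Je_1=B''(0)$, namely a multiple of a suitable orthogonal complex structure. The map $K\mapsto Ke_1$ sends the skew-symmetric matrices onto $e_1^\perp$. Choose a $(p-1)$-dimensional space $\mathcal{K}$ of such matrices which contains $J$ and on which this map is bijective. For $A'$ near $e_1$, the map $K\mapsto KA'$ is then a bijection of $\mathcal{K}$ onto $(A')^\perp$. Hence the relations
\begin{equation}\label{KC}
B'=KA'\,,\qquad C=B-KA
\end{equation}
define $K\in\mathcal{K}$ and $C\in\mathbb{R}^p$ as rational functions of $x,x'$. They imply $C'=-K'A$. Along $\gamma$ we have $K(0)=0$ and $K'(0)e_1=B''(0)$, so $K'(0)=J$ is invertible and
\begin{equation}\label{one}
A=-(K')^{-1}C'\,,\qquad B=C+KA\,.
\end{equation}
Conversely, for arbitrary $K(\tau)\in\mathcal K$ and $C(\tau)$, formulas (\ref{one}) give $B'=KA'$. The resulting curve is null, and (\ref{KC}) recovers $K$ and $C$ from it. So the system is $1$-flat at $\gamma$.

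\vspace{3mm}\textbf{4.} Now let $p,q\geq2$ and $0<m<\infty$. The flex can be removed by a symmetry of Eq. (\ref{ab}) that involves derivatives. Set
\begin{equation}\label{T}
\tilde b=b+\dot a\,,\qquad \tilde s=s+\frac12\,\dot a^2\,,
\end{equation}
and leave $u,a,\zeta$ unchanged. Both sides of (\ref{ab}) increase by $\dot a\ddot a$, so solutions go to solutions. The inverse transformation is obtained by reversing the two signs, and it is also of first order.

Transformation (\ref{T}) replaces $\ddot b$ by $\ddot b+\dddot a$. By (\ref{ord}), this sum vanishes to order exactly $m-1$. If we now exchange the names of $a$ and $b$, Eq. (\ref{ab}) keeps its form and conditions (\ref{ord}) hold with $m-1$ in place of $m$.

After $m$ such steps we obtain a null-curve $\hat x$ at a point of multiplicity zero. Each of the curves $x$, $\hat x$ is a rational function of the other one and its first $m$ derivatives, and only powers of $u'$ occur in the denominators. Parametrizing $\hat x$ by (\ref{two}), we find that the system is $(m+2)$-flat at $\gamma$. The coordinate $u$ has not been changed, so it remains one of the flat outputs. If $p=q$ is even, we use (\ref{one}) instead and get the order $m+1$. This proves the upper bounds in (i) and (ii).

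\vspace{3mm}\textbf{5.} Let $\min(p,q)=1$. We may assume that $\langle z,z\rangle=|z|^2$ is positive definite, and transformation (\ref{T}) is no longer available. We shall pass instead to curves of constant nonzero speed. Their velocities lie on a hyperboloid of one sheet, which has more than one ruling through each point. The flex will be confined to one ruling, and another one will give the flat outputs.

Suppose that $\gamma'(0),\ldots,\gamma^{(l)}(0)$ span the space. The conformal map
$$
(u,z,s)\mapsto\Big(\frac{u}{1+\kappa u}\,,\ \frac{z}{1+\kappa u}\,,\ s-\frac{\kappa|z|^2}{1+\kappa u}\Big)
$$
preserves the equation $u's'=|z'|^2$, fixes $\gamma(0)$ and $\gamma'(0)$, and changes $u''(0)$ by $-2\kappa u'(0)^2$. For small $\kappa$ it also preserves the spanning condition. So we may assume that $u''(0)\neq0$.

By (\ref{v}), the vectors $v,v',\ldots,v^{(l-1)}$ span the space at $\tau=0$. Selecting a basis among them, we write
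$$
\frac{\partial v}{\partial w_1}=\sum_{j=0}^{l-1}c_j\,v^{(j)}\,,
$$
where the $c_j$ are rational functions of $w,\ldots,w^{(l-1)}$, regular at $\gamma$. We now integrate by parts, as is usual for underdetermined linear systems (cf. \cite[Sec. 2.3.8]{Gr}). The vector
$$
Y[w]=\sum_{j=1}^{l-1}\sum_{i=0}^{j-1}(-1)^i\,c_j^{(i)}\,v^{(j-1-i)}
$$
involves at most $2l-3$ derivatives of $w$ and satisfies
$$
Y'=\frac{\partial v}{\partial w_1}+\lambda v\,,\qquad \lambda=-\sum_{j=0}^{l-1}(-1)^jc_j^{(j)}\,.
$$

Fix a small constant $\sigma>0$ and put $X=(U,Z,S)=x+\sigma Y[w]$. Then
\begin{equation}\label{X}
U'=u'+\sigma\lambda\,,\qquad Z'=U'w+\sigma e_1\,,\qquad S'=U'|w|^2+2\sigma w_1\,.
\end{equation}
Thus $U'(0)\neq0$, and $X$ solves
\begin{equation}\label{hyp}
U'S'=|Z'|^2-\sigma^2\,.
\end{equation}
Conversely, given a nearby solution of (\ref{hyp}), define
\begin{equation}\label{back}
w=\frac{Z'-\sigma e_1}{U'}\,,\qquad x=X-\sigma Y[w]\,.
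\end{equation}
Then $x'=(U'-\sigma\lambda)(1,w,|w|^2)$, so $x$ is a null-curve with $\dot z=w$. The two substitutions are therefore mutually inverse.

Equation (\ref{hyp}) is solved by the method of \cite[Sec. 3]{LLS}. In our coordinates it runs as follows. Put
$$
\Delta=\Big(\sigma^2-\sum_{i\geq2}Z_i'^2\Big)^{1/2},\qquad \mu=\frac{Z_1'+\Delta}{U'}\,,\qquad f=S-2\mu Z_1+\mu^2U\,,
$$
and $\varphi=\mu U-Z_1$. Equation (\ref{hyp}) and the definition of $\mu$ amount to $Z_1'=\mu U'-\Delta$ and $S'=\mu^2U'-2\mu\Delta$. These relations are equivalent to $\varphi'=\mu'U+\Delta$ and $f'=2\mu'\varphi$. Wherever $\mu'\neq0$, the general solution is thus
$$
\varphi=\frac{f'}{2\mu'}\,,\qquad U=\frac{\varphi'-\Delta}{\mu'}\,,\qquad Z_1=\mu U-\varphi\,,\qquad S=f+2\mu Z_1-\mu^2U\,.
$$
It has order two, and the flat outputs are $\mu$, $f$ and the $Z_i$ with $i\geq2$.

It remains to check regularity at the image of $\gamma$. Since $w(0)=0$, Eqs. (\ref{X}) give $\Delta=\sigma+O(\tau^2)$ and $\mu=w_1+(\sigma+\Delta)/U'$. Hence
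$$
\mu'(0)=w_1'(0)-2\sigma\,\frac{u''(0)}{u'(0)^2}+O(\sigma^2)\,.
$$
As $u''(0)\neq0$, this is nonzero for all small $\sigma>0$, whether or not $w_1'(0)$ vanishes. By (\ref{back}), $w$ contains at most three derivatives of the flat outputs, and $x$ contains at most $(2l-3)+3=2l$.

In $\mathbb{R}^{2,1}$ the coordinates $u,z,s$ of $\gamma$ vanish to orders $1$, $m+2$ and $2m+3$, so the spanning condition holds with $l=2m+3$. The upper bounds in (iii) are proved.

\vspace{3mm}\textbf{6.} We turn to the lower bounds. Let the signature be arbitrary and let (\ref{gh}) be any flat parametrization at $\gamma$. Viewed as a map of the finitely many variables $y,\ldots,y^{(r)}$, the function $g$ is a submersion. Indeed, evaluating $h$ and its derivatives on the translates of $\gamma$ gives a local right inverse to $g$.

Let $g_i(\tau)$ be the matrix $\partial g/\partial y^{(i)}$ evaluated on $\bar y$. A variation $\eta$ of $y$ produces the variation $\delta x=\sum g_i\eta^{(i)}$, which obeys the linearized equation $(v,\delta x')=0$. Therefore $(v,\delta x)'=(v',\delta x)$. Put $P_i=(v,g_i)$ and compare the coefficients of the derivatives of $\eta$:
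$$
P_r=0\,,\qquad P_{i-1}=(v',g_i)-P_i'\,,\qquad i=1,\ldots,r\,.
$$
Since $v'=O(\tau^m)$, induction gives $P_{r-i}=O(\tau^{m+1-i})$. Consequently,
\begin{equation}\label{P}
P_i(0)=0\qquad\mbox{for all}\quad i\geq r-m\,.
\end{equation}
But $g$ is a submersion and $v(0)\neq0$, so the $P_i(0)$ cannot all vanish. We conclude that $m$ is finite and $r\geq m+1$.

Let us examine the case $r=m+1$. Consider the manifold $\mathcal{C}$ of pairs $(x,\pi)$, where $\pi$ is a nonzero null vector. The motions of $\mathbb{R}^{p,q}$ act on it transitively. For $(x,\pi)$ near $(\gamma(0),\gamma'(0))$, choose a motion taking $\gamma$ to a curve with position $x$ and velocity $\pi$ at $\tau=0$. The choice can be made analytic in $(x,\pi)$ and equal to the identity at $(\gamma(0),\gamma'(0))$. All these curves have multiplicity $m$ and are served by the same pair $g,h$. The values of $y,\ldots,y^{(r)}$ at $\tau=0$ thus become local functions on $\mathcal{C}$, with $x=g(y,\ldots,y^{(r)})$. Applying (\ref{P}) to each of the curves, we see that the differentials of $y',\ldots,y^{(r)}$ drop out of the form $(\pi,dx)$:
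$$
(\pi,dx)=\sum_{\alpha=1}^{N-1}R_\alpha\,dy_\alpha
$$
for some functions $R_\alpha$ on $\mathcal C$.

The exterior derivative of the left side is the restriction of the canonical symplectic form to the hypersurface $(\pi,\pi)=0$. It has rank $2N-2$, and its kernel is spanned by the vector field $\xi=\sum\pi_i\,\partial/\partial x_i$. Since $\sum dR_\alpha\wedge dy_\alpha$ has this rank, the $2N-2$ forms $dR_\alpha$, $dy_\alpha$ are linearly independent. Contracting with $\xi$, we get
\begin{equation}\label{xi}
\xi y_\alpha=0\,,\qquad \alpha=1,\ldots,N-1\,.
\end{equation}

Suppose that $y_1=h_1(x)$. By (\ref{xi}), $dh_1$ annihilates an open piece of the light cone. For $N\geq3$ such a piece spans the space, so $h_1$ is constant, which is impossible for a flat output. Hence a flat output depending on $x$ alone forces $r\geq m+2$. This completes the proof of (i) and of the first claim of (ii).

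\vspace{3mm}\textbf{7.} Next, suppose that the system is $1$-flat at some point, $x=g(y,y')$. By Sec. 6, this point and all nearby ones have $m=0$, and (\ref{xi}) applies at each of them. Let $E$ be the image of $\partial g/\partial y'$. Acting by $\xi$ on the identity $x=g(y,y')$ we find that $x'\in E$. As was noted in \cite{LLS}, the terms of Eq. (\ref{null}) quadratic in $y''$ show that $E$ is a null-subspace. So $d=\dim E\leq\min(p,q)$.

Move to a nearby point where $d$ is locally constant. Split linear coordinates as $x=(A,B)$, with $A\in\mathbb{R}^d$, so that the components of $A$ are coordinates on $E$. By the rank theorem, $B=\Phi(A,y)$ for some function $\Phi$, and $E$ is the graph of $\partial\Phi/\partial A$. The condition $x'\in E$ takes the form
$$
\frac{\partial\Phi}{\partial y}\big(A(y,y'),y\big)\,y'=0\,.
$$
Differentiating it with respect to $y'$, we obtain
$$
\frac{\partial\Phi}{\partial y}=-M\,\frac{\partial A}{\partial y'}\,,\qquad M=\sum_\alpha y'_\alpha\,\frac{\partial}{\partial y_\alpha}\frac{\partial\Phi}{\partial A}\,.
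$$
The left side has rank $N-d$, because $g$ is a submersion. Since $M$ has size $(N-d)\times d$, it follows that $N\leq2d$. Therefore $p=q=d$, and $M$ is invertible.

Now $E$ is a maximal null-subspace of $\mathbb{R}^{p,p}$, so the splitting can be chosen with $(x,x)=A\cdot B$. The graph of $\partial\Phi/\partial A$ is null for all nearby $(A,y)$, which means that this matrix is identically skew-symmetric. Then $M$ is both skew-symmetric and invertible, and $p$ must be even. This proves (ii).

\vspace{3mm}\textbf{8.} It remains to show that $r\geq2m+2$ when $\min(p,q)=1$. The reason is causality: along a null-curve with $u'>0$ we have
\begin{equation}\label{mon}
s'=|z'|^2/u'\geq0\,.
\end{equation}
The same inequality underlies the rigidity of the characteristic curves of an Engel distribution \cite{BH}.

Along $\gamma$ we have $z'=O(\tau^{m+1})$ and $s=O(\tau^{2m+3})$. Replace $\bar y$ by its Taylor polynomial of degree $r+2m+3$. Then $g$ gives an analytic null-curve $\bar x(\tau)$ with $\bar u'(0)>0$ and $\bar s(\tau)=O(\tau^{2m+3})$.

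Assume that $r\leq2m+1$. For small $\varepsilon>0$ put $\delta=\varepsilon^{2m+5/2}$, so that $\bar s(\varepsilon)-\delta<0$. Since $g$ is a submersion, the implicit function theorem gives vectors $\eta_0,\ldots,\eta_r$ of size $O(\delta)$, uniformly in $\varepsilon$, such that the point
$$
g\big(\bar y(\varepsilon)+\eta_0\,,\ \ldots\,,\ \bar y^{(r)}(\varepsilon)+\eta_r\big)
$$
has $s$-coordinate $\bar s(\varepsilon)-\delta$. Fix a smooth function $\chi$ equal to $0$ near $0$ and to $1$ near $1$, and set
$$
\eta(\tau)=\chi(\tau/\varepsilon)\sum_{i=0}^r\eta_i\,\frac{(\tau-\varepsilon)^i}{i!}\,.
$$
On $[0,\varepsilon]$, the function $\eta$ and its first $r+1$ derivatives are $O(\delta\varepsilon^{-r-1})=O(\varepsilon^{1/2})$. Hence, for small $\varepsilon$, substituting $\bar y+\eta$ into $g$ yields a null-curve on $[0,\varepsilon]$ with $u'>0$. This curve has $s(0)=0$ and $s(\varepsilon)<0$, contrary to (\ref{mon}). The theorem is proved.

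\vspace{2mm}
\textsc{Remark 1.} The proofs of the bounds $r\geq m+1$ and $r\geq2m+2$ use only that $g$ solves Eq. (\ref{null}) and is a submersion. These bounds therefore persist for submersive formulas with any number of free functions and no inverse $h$. In particular, no finite collection of such formulas covers all the flexes.

\textsc{Remark 2.} The functions $g$ and $h$ constructed above are rational for $p,q\geq2$ and for $\mathbb{R}^{2,1}$, where $\Delta=\sigma$. Rational formulas were asked for in \cite[Remark 2]{LLS}; in these signatures they exist at every point where the system is flat at all. For Minkowski space of any dimension, part (iii) gives the flatness asked about in \cite[Remark 1]{LLS}. At generic points this can also be extracted from the classical constructions \cite{S}, \cite{D}. What Sec. 5 adds is all the other jets not contained in a hyperplane.

\textsc{Remark 3.} Three questions are left open. For $p,q\geq2$ and $m\geq1$, outside the signatures of part (ii), we have not decided between $m+1$ and $m+2$ when the flat outputs are unrestricted. In $\mathbb{R}^{2,1}$ our two bounds differ asymptotically by a factor of two. Finally, in Minkowski space of dimension $N\geq4$, the theorem does not say whether the system is flat at a point of finite multiplicity whose Taylor series lies in a hyperplane.

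\end{document}
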